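# Output Integral Action for Linear Time-Varying Systems: An Exact Condition for Performance Preserving Design and the Generic Number of Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extension of an exponentially stabilizing state feedback by the integral of a weighted output is studied for linear time-varying plants with known, bounded coefficients. The extension has to preserve the nominal behavior and to admit every positive definite integral gain with one common sensitivity bound. A necessary and sufficient condition for its existence is obtained, along with the best possible bound. For uniformly continuous coefficients, the condition says that no limit of time shifts of the nominal loop blocks a positive semidefinite matrix input. Among smooth nominal loops with bounded derivatives, $l$ uniformly independent inputs and $m$ outputs, it holds on an open and dense set if $2m\ge l+2$, whereas time-invariant loops need $m\ge l$. This threshold is sharp: if $2m\le l+1$ and the order is large enough, the condition fails on a nonempty open set. A design based on finite-horizon convex problems is also given.

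## 1 Introduction

For a stable time-invariant plant, the dc gain decides whether integral control is possible (Davison, 1976). To reject constant disturbances in $l$ input channels by integrating outputs, this gain must have rank $l$. At least $l$ outputs are therefore needed.

For time-varying plants, Seeber and Tranninger (2021), building on Seeber and Moreno (2020), add an integrator to a given state feedback without changing its unperturbed behavior. If a certain matrix $Q(t)$ satisfies a positivity condition, their loop is stable for every positive definite integral gain. When the integrator may be driven only by a prescribed output, $Q(t)$ is the output of the anti-stable dual of the nominal loop. They suggest flatness or input-output linearization for shaping it, and leave the general case as an open problem.

Related theories do not settle this problem. Time-varying output regulation has been developed for periodic plants (Zhang and Serrani, 2006) and recently for minimum phase plants with uniform relative degree (Zha and Zhang, 2026). Low-gain integral control (Simpson-Porco, 2021) and forwarding (Giaccagli et al., 2022) give sufficient conditions for nonlinear plants. Adaptive observers estimate constant disturbances under persistent excitation (Zhang, 2002), but need dynamics beyond an output integrator. Stability for whole cones of gains is understood for constant matrices, see Carlson (1968) and Casasanta and Simpson-Porco (2026).

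The present paper solves the problem for bounded measurable coefficients that are known for all times. It shows that uniform positivity of $Q(t)$ is necessary for a gain-independent sensitivity bound, and determines exactly when it can be achieved. For uniformly continuous coefficients, the only obstruction is a positive semidefinite input that produces no output in some limit of time shifts of the loop.

This criterion then determines how many outputs are needed. For smooth loops with bounded derivatives and an input matrix of uniformly full rank, $m\ge l/2+1$ outputs suffice on an open and dense set. For large orders, no smaller number has this property. Thus six outputs generically suffice for ten inputs, while single-input single-output loops can fail robustly. No periodicity or relative degree is assumed.

Several classical ideas enter the proofs: minimum norm duality (Luenberger, 1969), limiting equations (Sacker and Sell, 1974), the structure algorithm (Silverman, 1969), and dimension counts in jet spaces (Gromov, 1986, Section 2.3.8; Gauthier and Kupka, 1996). The genericity theorems of the last two works do not apply directly, because a perturbation of the plant acts in the same way on all columns of a matrix input.

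Sections 2 and 3 fix the notation and the problem. Section 4 states the main results, which are proven in Sections 5 and 6. Section 7 treats the computation of the controller, Sections 8 and 9 contain special cases and examples, and Section 10 concludes.

## 2 Preliminaries

The Euclidean and spectral norms are written $\|\cdot\|$. The sum of singular values $\|\cdot\|_*$ is dual to the spectral norm under the trace pairing. Furthermore, $\operatorname{sym}Z=(Z+Z^T)/2$, $\operatorname{sk}Z=(Z-Z^T)/2$, and $Z^+$ is the pseudo-inverse. Definite and semidefinite matrices are symmetric.

The time axis is $\mathbb R$. Coefficients are bounded and measurable, and pointwise relations between them hold almost everywhere. A system $\dot x=A(t)x$ is *uniformly exponentially stable* (UES) if its transition matrix satisfies $\|\Phi(t,s)\|\le ce^{-\mu(t-s)}$ for all $t\ge s$ and some $c,\mu>0$.

**Definition 2.1.** A *limit triple* of a bounded, uniformly continuous triple $(A,B,C)$ is a locally uniform limit of shifts $(A,B,C)(\cdot+t_j)$, where $(t_j)$ is any real sequence.

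The *$r$-jet* of a smooth triple at time $t$ is the list of its derivatives of orders $0,\dots,r$ at $t$. In a finite-dimensional space, a property is *generic* if it holds outside the zero set of a nonzero polynomial.

Three facts on semialgebraic sets are used (Bochnak et al., 1998). The dimension of a set is at most that of a projection plus the largest fiber dimension. Projections do not increase dimension. A set of less than full dimension lies in the zero set of a nonzero polynomial.

## 3 Problem Statement

Consider the plant
$$\dot x=A_0(t)x+B(t)u+F(t)w,\qquad y=C(t)x$$
with measured state $x\in\mathbb R^n$, input $u\in\mathbb R^l$, output $y\in\mathbb R^m$ and disturbance $w$. A bounded nominal feedback $u=-K(t)x$ is given.

**Assumption 3.1.** The nominal loop $\dot x=A(t)x$ with $A=A_0-BK$ is UES.

This assumption is in force throughout. The impulse response of the nominal loop then satisfies, for some $g>0$,
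$$W(t,s)=C(t)\Phi(t,s)B(s),\qquad \|W(t,s)\|\le ge^{-\mu(t-s)}\quad(t\ge s).\tag{1}$$

### 3.1 Control Law

The controller of Seeber and Tranninger (2021, Section 7.1) is
$$u=-[K(t)+K_IH(t)]x+K_Iv,\qquad \dot v=M(t)y,\tag{2}$$
with a constant gain $K_I\succ0$, a bounded weight $M(t)\in\mathbb R^{l\times m}$, and a bounded solution $H$ of $\dot H=-HA+MC$. This solution is unique:
$$H(t)=-\int_t^\infty M(s)C(s)\Phi(s,t)\,ds,\qquad Q(t):=H(t)B(t)=-\int_t^\infty M(s)W(s,t)\,ds.\tag{3}$$
If an error $\nu$ is added to $\dot v$, the deviation $z=u+Kx=K_I(v-Hx)$ from the nominal control obeys
$$\dot x=Ax+Bz+Fw,\qquad \dot z=K_I(-Qz+\nu-HFw).\tag{4}$$
For $w=0$, $\nu=0$ and $v(t_0)=H(t_0)x(t_0)$, one has $z=0$. The nominal performance is thus preserved for every $M$.

**Lemma 3.2** (Seeber and Tranninger, 2021, Sections 4 and 5). *Let $\nu=0$. Suppose that there are $\beta>0$ and $T\ge0$ such that, for all $t$ and all $\tau\ge T$,*
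$$\operatorname{sym}Q(t)\succeq0,\qquad\int_t^{t+\tau}\lambda_{\min}(\operatorname{sym}Q(s))\,ds\ge\beta\tau.\tag{5}$$
*Then the unperturbed closed loop is UES for every $K_I\succ0$. Moreover, $x(t)\to0$ for every bounded $w$ such that $Fw-B\bar w\to0$ for some constant $\bar w$.*

Their Lyapunov argument applies unchanged to measurable coefficients.

### 3.2 Gain-Independent Margin

Output noise, disturbances and model errors all enter the second equation of (4) in the way $\nu$ does. The freedom in $K_I$ is most useful if their effect is bounded independently of $K_I$.

**Definition 3.3.** A weight $M$ has *margin* $\beta>0$ if the solution of $\dot z=K_I(-Qz+\nu)$, $z(t_0)=0$, satisfies
$$\beta\|z\|_{L^2[t_0,t_1]}\le\|\nu\|_{L^2[t_0,t_1]}$$
for all $K_I\succ0$, all $t_0<t_1$ and all $\nu\in L^2[t_0,t_1]$.

The problem is to decide whether a weight with a positive margin, or one satisfying (5), exists. Scaling $M$ scales its margin, so the normalization $\|M(t)\|\le1$ is used.

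## 4 Existence of Output Integral Action

### 4.1 Existence Condition

Let $\mathcal U$ be the cone of integrable functions with positive semidefinite $l\times l$ values. For $U\in\mathcal U$, let
$$Y_U(t)=\int_{-\infty}^tW(t,s)U(s)\,ds.$$
This is the output of the nominal loop driven by each column of $U$, that is, of
$$\dot X=AX+BU,\qquad Y=CX.\tag{6}$$
Define
$$\sigma=\inf\Big\{\int\|Y_U\|_*\,dt\ :\ U\in\mathcal U,\ \int\operatorname{tr}U\,dt=1\Big\}.\tag{7}$$

**Theorem 4.1.** *For every $\beta>0$, the following are equivalent:*

1. *some weight with $\|M(t)\|\le1$ has margin $\beta$;*
2. *some weight with $\|M(t)\|\le1$ yields $\operatorname{sym}Q(t)\succeq\beta I$;*
3. *$\beta\le\sigma$.*

*Moreover, a bounded weight satisfying (5) exists if and only if there are $c,T>0$ such that*
$$\int\|Y_U\|_*\,dt\ \ge\ c\sum_{j\in\mathbb Z}\ \operatorname*{ess\,inf}_{jT\le t\le(j+1)T}\operatorname{tr}U(t)\qquad\text{for all }U\in\mathcal U.\tag{8}$$

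Section 5.1 contains the proof. If $\sigma>0$, it is thus the largest possible margin, and it is attained.

### 4.2 Semidefinite Zeros

The following notion takes the place of a transmission zero at the origin.

**Definition 4.2.** A *semidefinite zero* of a continuous triple is a nonzero measure $\mathsf U$ on $\mathbb R$ with positive semidefinite values such that $\sup_t\operatorname{tr}\mathsf U([t,t+1])<\infty$ and
$$\int_{(-\infty,t]}W(t,s)\,d\mathsf U(s)=0\quad\text{for almost all }t.$$

**Theorem 4.3.** *Let $A,B,C$ be uniformly continuous. Then $\sigma>0$ if and only if no limit triple has a semidefinite zero.*

This is proven in Section 5.2. For a single input, an output-zeroing input is hence an obstruction only if it does not change sign.

### 4.3 Generic Number of Outputs

For $n\ge l$, let $\mathcal P(n,l,m)$ be the set of smooth triples $(A,B,C)$ whose derivatives of every order are bounded, which satisfy Assumption 3.1, and for which $\inf_t\lambda_{\min}(B^TB)>0$. It carries the topology of uniform convergence on $\mathbb R$ of each derivative.

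**Theorem 4.4.** *The triples with $\sigma>0$ form an open subset of $\mathcal P(n,l,m)$.*

*(a) If $2m\ge l+2$, this subset is dense for every $n\ge l$.*

*(b) If $2m\le l+1$ and $n\ge l+3m(2m-1)$, there is a nonempty open subset of $\mathcal P(n,l,m)$ on which $\sigma=0$ and no bounded weight satisfies (5).*

The proof occupies Section 6.

**Remark 4.5.** Inverting the dual system means assigning all $l^2$ entries of $Q$ with the $lm$ entries of $M$. Only the $l(l+1)/2$ entries of $\operatorname{sym}Q$ matter, however, and $2m\ge l+2$ is the inequality $lm>l(l+1)/2$. Part (a) gives no lower bound on the size of $\sigma$. Part (b) does not exclude individual solvable cases, see Section 9.

## 5 Duality Analysis

### 5.1 Margin and Separation

**Lemma 5.1.** *A weight has margin $\beta$ if and only if $\operatorname{sym}Q\succeq\beta I$.*

*Proof.* If $\operatorname{sym}Q\succeq\beta I$, then $\frac12\frac d{dt}z^TK_I^{-1}z\le-\beta\|z\|^2+z^T\nu$. Integration and the Cauchy–Schwarz inequality give the margin.

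Conversely, by continuous dependence on finite intervals, the inequality of Definition 3.3 extends to $K_I=\kappa ee^T$, where $\kappa>0$ and $e$ is a unit vector. For $\nu=e$, the solution is $z=\varphi e$ with
$$\dot\varphi=\kappa(1-q\varphi),\qquad q=e^TQe.$$
Let $t_0$ be a Lebesgue point of $Q$, and let $q_0=q(t_0)$. As $\kappa\to\infty$, the function $q(t_0+s/\kappa)$ tends to $q_0$ in $L^1[0,L]$ for each $L$. Hence $\varphi(t_0+s/\kappa)$ tends uniformly on $[0,L]$ to $\psi(s)=\int_0^s\exp(-q_0r)\,dr$. It follows that $\beta^2\int_0^L\psi^2ds\le L$ for all $L$. The function $\psi$ increases to $1/q_0$ if $q_0>0$ and to infinity otherwise. Therefore $q_0\ge\beta$. ∎

*Proof of Theorem 4.1.* Lemma 5.1 shows that statements 1 and 2 are equivalent. By (3) and Fubini's theorem,
$$\int\operatorname{tr}(QU)\,dt=-\int\operatorname{tr}(MY_U)\,dt.\tag{9}$$
For $\|M\|\le1$ and $U\in\mathcal U$, this gives
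$$\int\lambda_{\min}(\operatorname{sym}Q)\operatorname{tr}U\,dt\le\int\|Y_U\|_*\,dt.$$
Thus statement 2 implies statement 3, and (5) implies (8).

Suppose that $0<\beta\le\sigma$. The outputs admitted in (7) form a convex subset of $L^1$ that does not meet the open ball of radius $\sigma$. By the Hahn–Banach theorem, some functional of norm one is at least $\sigma$ on this set. It has the form $Y\mapsto-\int\operatorname{tr}(MY)\,dt$ with $\|M(t)\|\le1$. By (9),
$$\int\operatorname{tr}(QU)\,dt\ge\sigma\int\operatorname{tr}U\,dt\qquad(U\in\mathcal U).$$
Take $U=\varphi(t)ee^T$ with $\varphi\ge0$ and $e$ in a countable dense set. This yields $\operatorname{sym}Q\succeq\sigma I$.

Finally, suppose that (8) holds. The set of all $U\in\mathcal U$ for which the sum in (8) is at least one is convex. The same separation yields a weight with $\int\operatorname{tr}(QU)\,dt\ge c$ on this set. The set is closed under adding arbitrary elements of $\mathcal U$, so $\operatorname{sym}Q\succeq0$.

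Now let $U$ vanish outside $I_j=[jT,(j+1)T]$. On $I_j$, let $U(t)$ be the projector onto the lowest eigenspace of $\operatorname{sym}Q(t)$, divided by its rank. Then $\int_{I_j}\lambda_{\min}(\operatorname{sym}Q)\,dt\ge c$. Every interval of length $\tau\ge2T$ contains at least $\tau/(3T)$ of the $I_j$, which proves (5). ∎

### 5.2 Passage to Limit Triples

*Proof of Theorem 4.3.* Limit triples inherit Assumption 3.1 and the bound (1).

Let $\sigma>0$. For compactly supported $U\in\mathcal U$, the inequality $\int\|Y_U\|_*\ge\sigma\int\operatorname{tr}U$ passes to any limit triple by dominated convergence. It extends to all of $\mathcal U$ by density. The limit triple therefore has a weight with $\|M\|\le1$ and $\operatorname{sym}Q\succeq\sigma I$. The latter inequality holds at every time, since $Q$ is continuous.

Suppose that this triple, whose impulse response is again denoted by $W$, has a semidefinite zero $\mathsf U$. For $0<\varepsilon<\mu$, the measure $e^{-\varepsilon|s|}d\mathsf U(s)$ has finite total trace $a>0$. Its output is
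$$Y_\varepsilon(t)=\int_{(-\infty,t]}W(t,s)\big(e^{-\varepsilon|s|}-e^{-\varepsilon|t|}\big)\,d\mathsf U(s).$$
The bracket has modulus at most $e^{-\varepsilon|s|}(e^{\varepsilon(t-s)}-1)$. Identity (9) also holds for finite measures, so
$$\sigma a\le\int\|Y_\varepsilon\|_*\,dt\le ag\int_0^\infty e^{-\mu r}(e^{\varepsilon r}-1)\,dr.$$
Dividing by $a$ and letting $\varepsilon\to0$ gives a contradiction.

Now let $\sigma=0$. Fix $0<\varepsilon<\mu/2$ and put $c=\sum_{i\in\mathbb Z}e^{-\varepsilon|i|}$. Choose $U\in\mathcal U$ with $\int\operatorname{tr}U=1$ and $\int\|Y_U\|_*\le\varepsilon/c^2$. Let $a_i$ and $b_i$ be the integrals of $\operatorname{tr}U$ and $\|Y_U\|_*$ over $[i,i+1]$, and define
$$J=\{j:\ a_j>0,\ a_i\le e^{\varepsilon|i-j|}a_j\text{ for all }i\}.$$
For each $i$, any index $j$ maximizing $e^{-\varepsilon|i-j|}a_j$ belongs to $J$ by the triangle inequality. Hence $a_i\le\sum_{j\in J}e^{-\varepsilon|i-j|}a_j$, and summation gives $1\le c\sum_{j\in J}a_j$. Consequently,
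$$\sum_{j\in J}\sum_ie^{-\varepsilon|i-j|}b_i\le\frac\varepsilon c\le\varepsilon\sum_{j\in J}a_j.$$
Some $j\in J$ thus satisfies $\sum_ie^{-\varepsilon|i-j|}b_i\le\varepsilon a_j$. After shifting time by $j$ and dividing $U$ by $a_j$, one has
$$a_0=1,\qquad a_i\le e^{\varepsilon|i|},\qquad b_i\le\varepsilon e^{\varepsilon|i|}.$$

Let $\varepsilon\to0$. Along a subsequence, the shifted triples converge to a limit triple by the Arzelà–Ascoli theorem, and the measures $U\,dt$ converge vaguely to a semidefinite measure $\mathsf U$. Its trace is at least one on $[0,1]$ and at most two on each interval $(i,i+2)$. Since $\varepsilon<\mu/2$, the remote past contributes uniformly little to the outputs. They therefore converge to the output of $\mathsf U$ at every time that is not an atom of $\mathsf U$. By Fatou's lemma, this output vanishes almost everywhere. ∎

## 6 Genericity Analysis

By (7), the values of $\sigma$ for two triples differ by at most $\sup_s\int_s^\infty\|W(t,s)-W'(t,s)\|\,dt$. By variation of constants and Gronwall's inequality, this is small if the second triple is uniformly close to the first. The openness claim in Theorem 4.4 follows.

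The other two claims rest on a description of the solutions of (6) with symmetric input and zero output.

### 6.1 Symmetric Inputs

Let the triple be smooth, let $m\le l$, and put $k=l-m$. For a constant $\lambda\ge0$, define $D=d/dt+\lambda$ and
$$C_0=C,\qquad C_{i+1}=\dot C_i+C_i(A+\lambda I),\qquad E_i=C_iB,\qquad E=E_0.$$
Along (6), $D(C_iX)=C_{i+1}X+E_iU$. Introduce
$$\begin{aligned}
Y_1&=C_1X+EU,\\
S_1&=\operatorname{sk}(C_1XE^T),\\
S_2&=\operatorname{sk}\big(C_2XE^T+C_1X(E_1+\dot E)^T\big),\\
S_3&=\operatorname{sk}\big(C_3XE^T+C_2X(E_1+2\dot E)^T+C_1X(\dot E_1+\ddot E)^T+E_2UE^T+E_1U\dot E^T\big).
\end{aligned}$$
For symmetric $U$, one has $UE^T=Y_1^T-X^TC_1^T$ and $\operatorname{sk}(E_iUE_i^T)=0$. Differentiation therefore gives
$$DY=Y_1,\qquad S_1=\operatorname{sk}(Y_1E^T),\qquad DS_1=S_2+\operatorname{sk}(E_1Y_1^T),\qquad DS_2=S_3.\tag{10}$$
These identities also hold for distributions. In particular, $Y=0$ on an open interval implies that $Y_1,S_1,S_2,S_3$ vanish there.

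Suppose that $E$ has rank $m$, and let the columns of $N$ be a basis of $\ker E$. The equation $EU=Z$ has a symmetric solution exactly when $ZE^T$ is symmetric. Its symmetric solutions then are
$$U=E^+Z+(E^+Z)^T-E^+ZE^T(E^+)^T+NVN^T,\qquad V=V^T\in\mathbb R^{k\times k}.\tag{11}$$
The free part $V$ enters $S_3$ through
$$\mathcal BV=\operatorname{sk}(P_1VP_2^T),\qquad P_1=E_1N,\quad P_2=\dot EN.$$
The matrices $P_1,P_2\in\mathbb R^{m\times k}$ do not depend on $\lambda$.

**Lemma 6.1.** *For $k\le m-1$, generic pairs $(P_1,P_2)$ have the following properties.*

*(P1) The map $\mathcal B$ is injective on symmetric matrices. If $k=m-1$, it is onto the skew-symmetric matrices.*

*(P2) The matrix $P_2$ has rank $k$, and $RP_2^T=P_1R^T$ implies $R=0$.*

*(P3) If $k\le m-2$, then for every nonzero $d\in\mathbb R^m$ there is $c\in\mathbb R^m$ with $\operatorname{sk}(cd^T)\notin\operatorname{im}\mathcal B$.*

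*Proof.* Each property amounts to injectivity of linear maps that depend polynomially on the pair. Surjectivity in (P1) follows by comparing dimensions. For (P3), given (P1), the map is
$$(d,V_1,\dots,V_m)\mapsto\big(\operatorname{sk}(e_id^T)-\mathcal BV_i\big)_{i=1}^m.$$
One example therefore suffices.

Identify vectors with polynomials in one variable, and matrices with polynomials in two variables $a,b$. Let $P_1$ be the inclusion and $P_2$ the multiplication by the variable. Then $2\mathcal BV=(b-a)V(a,b)$, which gives (P1).

The equation in (P2) reads $bR(a,b)=R(b,a)$. Exchanging the variables gives $abR=R$, so $R=0$.

If $k\le m-2$, every matrix in $\operatorname{im}\mathcal B$ has a zero last row. Then (P3) holds with $c=e_1$ if $d$ is parallel to $e_m$, and with $c=e_m$ otherwise. ∎

### 6.2 Density Above the Threshold

**Lemma 6.2.** *Let $m\le l\le n$, $2m\ge l+2$ and $r=nl+3$. There is a nonzero polynomial $p$ on the space of $r$-jets with the following property. If $p$ does not vanish along a smooth triple on an open interval, then every distributional solution of (6) on that interval with $U=U^T$ and $Y=0$ has $X=0$.*

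*Proof.* Take $\lambda=0$ and note that $k\le m-2$. Since $n\ge l$, any $E$ of rank $m$ and any $E_1,\dot E$ are realized by some 1-jet. Hence, outside the zero set of a nonzero polynomial in the 1-jet, the leading $m\times m$ block of $E$ is invertible, $N$ can be chosen as a rational function of $E$, and (P1)–(P3) hold. Call these jets regular.

Consider a solution as in the statement on an interval of regular jets. By (11) and (P1), the equations $Y_1=0$ and $S_3=0$ determine $U$ as a linear function of $X$, with coefficients rational in the 3-jet. So $X$ solves a smooth linear differential equation and is smooth.

Let $\Pi$ be the orthogonal projector of the skew-symmetric matrices onto $(\operatorname{im}\mathcal B)^\perp$. Insert (11) into $\Pi S_3=0$, which removes $V$. Then differentiate $i$ times, eliminating $\dot X$ by its differential equation at each step. Induction gives
$$\Pi\operatorname{sk}\big(C^{(3+i)}XE^T\big)=\mathcal R_iX,\qquad i=0,\dots,nl,\tag{12}$$
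where the linear map $\mathcal R_i$ is rational in the $(2+i)$-jet.

Now regard (12) as equations for a regular $r$-jet and a matrix $X\in\mathbb R^{n\times l}$ with $XE^T\ne0$. The linear map $Z\mapsto\Pi\operatorname{sk}(ZXE^T)$ is nonzero, as (P3) shows for a suitable $Z$ of rank one. Once $X$ and the lower derivatives are fixed, the $i$-th equation therefore confines $C^{(3+i)}$ to a proper affine subspace. The solutions thus form a semialgebraic set of codimension at least $nl+1$. Since $X$ has only $nl$ entries, the projection of this set to the jet space has positive codimension. Choose $p\neq0$ that vanishes on this projection and on all nonregular jets.

On an interval where $p\ne0$, it follows that $XE^T=0$ identically. Write $X=ZN^T$ and $R=C_1Z$. Differentiating $XE^T=0$ gives $BUE^T+X\dot E^T=0$, while $Y_1=0$ gives $UE^T=-NR^T$. Hence
$$ZP_2^T=BNR^T.$$
Multiplication by $C_1$ yields $RP_2^T=P_1R^T$. By (P2), first $R=0$ and then $Z=0$. ∎

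*Proof of Theorem 4.4(a).* First let $l\ge2$. Surplus outputs can be ignored, so assume $m\le l$ and take $p$ from Lemma 6.2.

Convolving a given triple with a narrow Gaussian changes it arbitrarily little. The result is analytic and bounded on the strip $|\operatorname{Im}t|\le1$. Its $r$-jets at real times lie in a compact set. For $\varepsilon>0$, the maximum of $|p|$ over a closed ball of radius $\varepsilon$ is a positive continuous function of the center. Hence there is $c>0$ such that each of these jets can be moved by at most $\varepsilon$ to one with $|p|\ge c$.

These moves can be made at all integer times simultaneously. The functions
$$\varphi_q(t)=t^q\Big(\frac{\sin\pi t}{\pi t}\Big)^{r+2},\qquad q=0,\dots,r,$$
have linearly independent $r$-jets at zero and vanishing $r$-jets at all other integers. They are $O(1/(1+|t|^2))$ on the strip. Adding $\sum_{j\in\mathbb Z}\sum_qc_{jq}\varphi_q(t-j)$ with suitable coefficients $c_{jq}=O(\varepsilon)$ thus achieves $|p|\ge c$ at every integer. By Cauchy's estimates, each derivative of the added term is $O(\varepsilon)$ on $\mathbb R$. If both modifications are small, the new triple still belongs to $\mathcal P(n,l,m)$.

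By Montel's theorem, each of its limit triples is analytic, and the convergence includes all derivatives. Along a limit triple, $p$ is therefore an analytic function of time with $|p|\ge c$ somewhere in $[0,1]$. Its zeros are isolated. If the limit triple had a semidefinite zero $\mathsf U$, Lemma 6.2 would show that the corresponding state $X$ vanishes almost everywhere. Then $B\mathsf U=\dot X-AX=0$ as a distribution on $\mathbb R$. Since $B$ has full column rank, $\mathsf U=0$, a contradiction. Theorem 4.3 now gives $\sigma>0$.

For $l=1$ and $n\ge2$, keep two outputs, append a zero column to $B$, perturb as above, and delete that column again. Lemma 6.2 applied to $\operatorname{diag}(\mathsf U,0)$ gives $X=0$, and the argument ends as before. For $l=n=1$, let $p$ be the first entry of $C$. ∎

### 6.3 A Persistent Obstruction Below the Threshold

Let $l=2m-1$ for the moment, so that $k=m-1$ and $l=2k+1$. Fix a real skew-symmetric $l\times l$ matrix $\Omega$ with eigenvalues $\mathrm ij$, $j=-k,\dots,k$, and eigenvectors $\xi_j$ with $\xi_{-j}=\bar\xi_j$. Let $\mathcal G$ be the space of real, strictly proper $m\times l$ transfer matrices with common denominator $(s+2)^{3l}$. For $G\in\mathcal G$, define
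$$\mathcal T(s)U=\big(G(s+\mathrm ij)U\xi_j\big)_{j=-k}^k$$
on complex symmetric matrices $U$. Domain and target both have dimension $lm$. Let $\Delta(s)$ be the determinant of $\mathcal T(s)$ in fixed bases.

**Lemma 6.3.** *There are $G\in\mathcal G$ and a real $U_0\succ0$ such that:*

*(Z1) $\mathcal T(0)U_0=0$ and $\Delta'(0)\ne0$.*

*(Z2) $\Delta(\mathrm i\omega)\ne0$ for all real $\omega\ne0$.*

*(Z3) In the expansion $G(s)=G_1/s+G_2/s^2+\cdots$, the matrix $G_1$ has rank $m$. For a basis $N$ of its kernel, $(G_2N,G_1\Omega N)$ satisfies (P1).*

*Proof.* Consider the real vector space of pairs $(\hat G,\Sigma)$, where $\Sigma$ is symmetric and $\hat G\in\mathcal G$ satisfies $\hat G(\mathrm ij)\xi_j=0$ for all $j$. Put $G=\hat G\Sigma$ and, for invertible $\Sigma$, $U_0=\Sigma^{-1}$. Then $\mathcal T(0)U_0=0$. It suffices to prove that each remaining property holds for almost all pairs, since a pair with $\Sigma\succ0$ can then be selected.

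A polynomial on this space is nonzero almost everywhere if it is nonzero at one point of the complexification. Such a point is given by any invertible complex symmetric $U_0$ and any $G$ with complex coefficients and $\mathcal T(0)U_0=0$. By Hermite interpolation, up to $3l$ values, first derivatives and leading coefficients at infinity of $G$ can be prescribed.

Use the coordinates $u_{aj}=\xi_a^TU\xi_j=u_{ja}$, with indices taken modulo $l$. Prescribing $G(s+\mathrm ij)$ means choosing $m=k+1$ linear forms in the $j$-th column of this array. Every unordered pair of indices occurs exactly once among the pairs $(a,j)$ with $a=j,\dots,j+k$.

*Property (Z1).* Choose an invertible $U_0$ whose coordinates $u^0_{aj}$ are all nonzero. At $s=0$, prescribe the forms
$$\frac{u_{aj}}{u^0_{aj}}-\frac{u_{j-1,j}}{u^0_{j-1,j}},\qquad a=j,\dots,j+k.$$
They vanish at $U_0$. For $k\ge1$, the forms of consecutive columns share the entry $u_{j+1,j}=u_{j,j+1}$, so their vanishing makes all ratios $u_{aj}/u^0_{aj}$ equal. Thus $U_0$ spans $\ker\mathcal T(0)$, which is also true for $k=0$. Since $U_0\xi_j\ne0$, the derivatives $G'(\mathrm ij)$ can be chosen so that $\mathcal T'(0)U_0\notin\operatorname{im}\mathcal T(0)$. Then $\Delta'(0)\ne0$.

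*Property (Z2).* Fix $\omega\ne0$ and take $u^0_{aj}=\delta_{aj}$. The constraint $\mathcal T(0)U_0=0$ now says that $G(\mathrm ia)$ does not involve coordinate $a$. Let $G(\mathrm i\omega+\mathrm ij)$ select the coordinates $j,j+\eta,\dots,j+\eta k$, with a common sign $\eta=\pm1$. Then $\mathcal T(\mathrm i\omega)$ is invertible.

A conflict with the constraint can arise only if $\omega$ is an integer with $0<|\omega|<l$. It is avoided by choosing $\eta$ such that $\omega\not\equiv0,\eta,\dots,\eta k$ modulo $l$. Hence, for each fixed $\omega\ne0$, almost all pairs have $\Delta(\mathrm i\omega)\ne0$. This settles the countably many $\omega$ with $2\omega\in\mathbb Z$.

If $2\omega\notin\mathbb Z$, the $3l$ points $\mathrm ij$ and $\pm\mathrm i(\omega+j)$ are distinct. For fixed invertible $\Sigma$, the real-linear map from $\hat G$ to the complex values $(G(\mathrm i\omega+\mathrm ij))_j$ is therefore onto. Since $\Delta(\mathrm i\omega)$ is a nonzero complex polynomial in these values, it vanishes on a set of real codimension at least two. As $\omega$ runs between two consecutive multiples of $1/2$, the union of these sets is semialgebraic of codimension at least one. A countable union of such sets has measure zero.

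*Property (Z3).* It says that $G_1$ has full rank and that $U\mapsto(G_1U,\operatorname{sk}(G_2U\Omega^TG_1^T))$ is injective, so one example again suffices. Let $c$ be a real cyclic vector of $\Omega$, put $N=[c,\Omega^2c,\dots,\Omega^{2k-2}c]$, and choose $G_1$ with $\ker G_1=\operatorname{im}N$. As $[N,\Omega N]$ has rank $2k$, the matrix $G_1\Omega N$ has rank $k$. After multiplying $G_1$ from the left by an invertible matrix, it equals the matrix $P_2$ in the proof of Lemma 6.1. Choose $G_2$ so that $G_2N$ is the corresponding $P_1$. ∎

*Proof of Theorem 4.4(b).* Put $l_0=2m-1\le l$ and apply Lemma 6.3 with $l_0$ inputs. The matrix $G$ has a realization of order $3l_0m$ with $-2$ as its only eigenvalue. Add $n-3l_0m\ge l$ unobservable states with the same eigenvalue. This gives a realization $(A,B_0,C)$ of order $n$. It can be chosen, together with $l-l_0$ further columns $B'$, so that $[B_0,B']$ has rank $l$. With $\Theta(t)=e^{\Omega t}$, define the *base triple*
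$$\big(A,\ [B_0\Theta(t),B'],\ C\big).$$
Only the first $l_0$ inputs are used in Steps 1–3. "Close" means uniformly close together with three derivatives.

*Step 1: An equation for output-zeroing solutions.* For the base triple, $E=G_1\Theta$ and $(P_1,P_2)=(G_2N,G_1\Omega N)$. By (Z3), the map $\mathcal B$ is uniformly invertible for all close triples. By (11), for every $X$ there is then a unique symmetric $U=\mathcal F(t)X$ with
$$Y_1=S_1(E^+)^T,\qquad S_3=0.$$
The first equation is solvable because $(S_1(E^+)^T-C_1X)E^T=-\operatorname{sym}(C_1XE^T)$. Along
$$\dot X=AX+B\,\mathcal F(t)X,\tag{13}$$
the identities (10) become
$$\dot S_2=-\lambda S_2,\qquad\dot S_1=-2\lambda S_1-\operatorname{sk}(E_1^0E^+S_1)+S_2,\qquad\dot Y=-\lambda Y+S_1(E^+)^T,$$
where $E_1^0=(\dot C+CA)B$. Fix $\lambda\ge2+\sup_t\|E_1^0E^+\|$, evaluated for the base triple. For close triples, the homogeneous part of each of these equations decays at rate at least one. If a solution of (13) on $\mathbb R$ is $O(e^{|t|/2})$, it follows successively that $S_2=0$, $S_1=0$ and $Y=0$. Conversely, every solution of (6) with symmetric input and zero output solves (13).

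*Step 2: The spectrum for the base triple.* In the variables $\tilde X=X\Theta^T$ and $\tilde U=\Theta U\Theta^T$, system (6) reads
$$\dot{\tilde X}=A\tilde X-\tilde X\Omega+B_0\tilde U.$$
The equations defining $\mathcal F$ are time-invariant in these variables as well. Thus (13) becomes $\dot{\tilde X}=\mathcal A\tilde X$ with a constant linear map $\mathcal A$.

Let $X_0$ solve $AX_0-X_0\Omega+B_0U_0=0$. Then $CX_0\xi_j=G(\mathrm ij)U_0\xi_j=0$ for all $j$. By Step 1, $\mathcal AX_0=0$, the associated input is $U_0$, and hence $X_0\neq0$.

An eigenvector of $\mathcal A$ with imaginary eigenvalue $s$ gives a bounded solution $\tilde X=e^{st}X_1$, $\tilde U=e^{st}U_1$. It satisfies
$$X_1\xi_j=((s+\mathrm ij)I-A)^{-1}B_0U_1\xi_j.$$
Its output is zero by Step 1, so $\mathcal T(s)U_1=0$ with $U_1\ne0$. By (Z1) and (Z2), $s=0$ and $X_1$ is a multiple of $X_0$.

A Jordan chain would give a zero-output solution $\tilde X=tX_0+X_1$, $\tilde U=tU_0+U_1$. This implies $\mathcal T'(0)U_0+\mathcal T(0)U_1=0$, contrary to $\Delta'(0)\ne0$. So zero is an algebraically simple eigenvalue of $\mathcal A$, and the only one on the imaginary axis.

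*Step 3: Persistence.* For a close triple, the same change of variables turns (13) into $\dot{\tilde X}=(\mathcal A+\mathcal E(t))\tilde X$ with small $\delta=\sup_t\|\mathcal E(t)\|$. Let $\ell$ be the linear functional with $\ell\mathcal A=0$ and $\ell X_0=1$. A function
$$\tilde X(t)=e^{\int_0^t\rho}\,(X_0+Z(t)),\qquad\ell Z=0,$$
is a solution if
$$\rho=\ell\,\mathcal E(X_0+Z),\qquad\dot Z=\mathcal AZ+(\mathcal E-\rho)(X_0+Z).$$
The last term lies in $\ker\ell$. For $\|Z\|\le1$, its size and Lipschitz constant are $O(\delta)$. On $\ker\ell$, the map $\mathcal A$ has no imaginary eigenvalues, so $d/dt-\mathcal A$ has a bounded inverse on bounded continuous functions. The contraction principle gives a solution with $Z,\rho=O(\delta)$ uniformly on $\mathbb R$.

Since $\mathcal F$ depends continuously on the triple, $e^{-\int_0^t\rho}\,\tilde U(t)$ is uniformly close to $U_0\succ0$. By Step 1, every sufficiently close triple thus has a solution of (6) with
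$$Y=0,\qquad U(t)\succ0,\qquad\|X(t)\|+\|U(t)\|=O(e^{|t|/2}).\tag{14}$$

*Step 4: Integrability.* Replace $A$ in the base triple by $A-\tanh(t)I$. The result belongs to $\mathcal P(n,l,m)$, because the only eigenvalue of $A$ is $-2$. Let $(\hat A,\hat B,\hat C)$ be any triple sufficiently close to this one. Then $(\hat A+\tanh(t)I,\hat B,\hat C)$ has a solution (14). Dividing it by $\cosh t$ gives a bounded, integrable solution for $(\hat A,\hat B,\hat C)$ with zero output.

Pad its input with zeros to size $l\times l$. This yields $U\in\mathcal U$ with continuous, positive trace and $Y_U=0$. Hence $\sigma=0$ and (8) fails, and Theorem 4.1 completes the proof. ∎

## 7 Implementation Issues

The weight in Theorem 4.1 comes from a separation argument on the whole time axis. A nearly optimal weight can be assembled from finite windows.

Fix $L>0$. For $j\in\mathbb Z$ and $b\in\mathbb R$, the $j$-th *window problem* asks for a weight $M_j$ supported in $[(j-1)L,(j+2)L]$ such that
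$$\|M_j(t)\|\le1,\qquad\operatorname{sym}Q_j(t)\succeq bI\quad\text{for }|t-jL|\le L,$$
where $Q_j$ is given by (3). This problem is convex and involves the coefficients only on that window.

**Proposition 7.1.** *All window problems are feasible for $b=\sigma-g/(\mu^2L)$. If weights $M_j$ solve them for a common $b$, then*
$$M=\sum_j\chi_jM_j,\qquad\chi_j(t)=\max(0,1-|t/L-j|),$$
*satisfies $\|M\|\le1$ and $\operatorname{sym}Q\succeq(b-2g/(\mu^2L))I$.*

*Proof.* Restrict an optimal weight, or the zero weight if $\sigma=0$, to the window. For $|t-jL|\le L$, this changes $Q(t)$ by at most $ge^{-\mu L}/\mu\le g/(\mu^2L)$.

The $\chi_j$ form a partition of unity with $\sum_j|\chi_j(s)-\chi_j(t)|\le2|s-t|/L$. By (1) and (3),
$$\Big\|Q(t)-\sum_j\chi_j(t)Q_j(t)\Big\|\le\int_0^\infty\frac{2r}L\,ge^{-\mu r}\,dr=\frac{2g}{\mu^2L}.$$
The second claim follows. ∎

The loss of margin is thus at most $3g/(\mu^2L)$. The matrix $H$ is afterwards obtained from (3), which uses future values of the coefficients.

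## 8 Special Cases

### 8.1 Time-Invariant Case

**Proposition 8.1.** *For constant $A,B,C$ with dc gain $\Gamma=-CA^{-1}B$, one has $\sigma=\min_{\|e\|=1}\|\Gamma e\|$.*

*Proof.* The identity $\int Y_U=\Gamma\int U$ gives the lower bound on $\sigma$. For $U=ee^T/T$ on $[0,T]$ and zero elsewhere, $\int\|Y_U\|_*$ tends to $\|\Gamma e\|$ as $T\to\infty$. ∎

Theorem 4.1 hence reduces to the classical rank condition. A time-invariant loop with $m<l$ has no positive margin, even with a time-varying weight.

### 8.2 Positivity on Average

Let $\Gamma(t)=\int_{-\infty}^tW(t,s)\,ds$ be the time-varying dc gain. A regressor of this type also underlies the adaptive observer of Zhang (2002). Call a symmetric matrix function *positive on average* if its integral over every interval of some fixed length is at least $cI$, for some $c>0$.

**Proposition 8.2.** *A bounded weight for which $\operatorname{sym}Q$ is positive on average exists if and only if $\Gamma^T\Gamma$ is positive on average. In that case, $M=-\Gamma^T$ is such a weight.*

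*Proof.* The function $\Xi(t)=\int_{-\infty}^t\Phi(t,s)B(s)\,ds$ is bounded, and
$$Q=-M\Gamma+\frac d{dt}(H\Xi).$$
The integrals of $Q$ and $-M\Gamma$ thus differ by a term that is bounded independently of the interval. On long intervals, this gives sufficiency with $M=-\Gamma^T$. Necessity follows from $|e^TM\Gamma e|\le\|M\|\|\Gamma e\|$ for unit vectors $e$ and the Cauchy–Schwarz inequality. ∎

For $l=1$, equation (4) shows that positivity of $Q$ on average is equivalent to UES for every $K_I>0$. The first example below shows that this is strictly weaker than having a margin.

## 9 Examples

**A unit dc gain does not guarantee a margin.** With $b(t)=2\sin t$, let
$$A=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\qquad B=\begin{bmatrix}b\\1-b-\dot b\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.$$
The bounded response to $u=1$ is $x=(1,1-b)^T$, so $\Gamma(t)=1$ for all $t$. The weight $M=-1$ therefore gives stability for every gain.

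On the other hand, let $u(t)=\sqrt{\cot(t/2)}$ on $(0,\pi)$ and $u=0$ elsewhere. This input is nonnegative and integrable, and it satisfies $b\dot u+u=0$ on $(0,\pi)$. The function $x=(0,-bu)^T$ solves the state equation and vanishes at both ends of that interval. The output is zero, so $\sigma=0$, and no weight has a gain-independent sensitivity bound.

**One output can serve two inputs.** Let $A=-I_2$, $B=I_2$ and $C(t)=[\cos\omega t,\ \sin\omega t]$. For $M=-C^T$, equation (3) gives
$$Q(t)=\int_0^\infty e^{-r}C(t+r)^TC(t+r)\,dr.$$
This matrix is symmetric with eigenvalues $\frac12\big(1\pm(1+4\omega^2)^{-1/2}\big)$. For every $\omega\ne0$, the weight thus has a positive margin. Constant disturbances in both channels are rejected for every $K_I\succ0$, although both integrators are driven by one scalar output.

## 10 Conclusion and Outlook

The existence of performance preserving output integral action with a gain-independent sensitivity bound was characterized for bounded linear time-varying loops. The best margin equals the smallest $L^1$ gain of the nominal loop on positive semidefinite inputs. For uniformly continuous coefficients, it vanishes exactly when a limit triple has a semidefinite zero. Among smooth loops with bounded derivatives and uniformly independent inputs, a positive margin exists on an open and dense set for all orders if and only if $2m\ge l+2$.

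The controller still uses the state in its proportional part, and its design uses future coefficients. Removing these requirements is left open. The smallest order at which the obstruction of Theorem 4.4(b) occurs is also not determined here.

## References

Bochnak, J., Coste, M., Roy, M.-F. (1998). *Real Algebraic Geometry.* Springer.

Carlson, D. (1968). A new criterion for H-stability of complex matrices. *Linear Algebra and its Applications* 1.

Casasanta, J.-P., Simpson-Porco, J. W. (2026). A Lyapunov characterization of robust D-stability with application to decentralized integral control of LTI systems. arXiv:2603.13608.

Davison, E. J. (1976). Multivariable tuning regulators: The feedforward and robust control of a general servomechanism problem. *IEEE Transactions on Automatic Control* 21.

Gauthier, J.-P., Kupka, I. (1996). Observability for systems with more outputs than inputs and asymptotic observers. *Mathematische Zeitschrift* 223.

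Giaccagli, M., Astolfi, D., Andrieu, V., Marconi, L. (2022). Sufficient conditions for global integral action via incremental forwarding for input-affine nonlinear systems. *IEEE Transactions on Automatic Control* 67.

Gromov, M. (1986). *Partial Differential Relations.* Springer.

Luenberger, D. G. (1969). *Optimization by Vector Space Methods.* Wiley.

Sacker, R. J., Sell, G. R. (1974). Existence of dichotomies and invariant splittings for linear differential systems I. *Journal of Differential Equations* 15.

Seeber, R., Moreno, J. A. (2020). Performance preserving integral extension of linear and homogeneous state-feedback controllers. *IFAC-PapersOnLine* 53.

Seeber, R., Tranninger, M. (2021). Integral state-feedback control of linear time-varying systems: A performance preserving approach. arXiv:2111.03380.

Silverman, L. M. (1969). Inversion of multivariable linear systems. *IEEE Transactions on Automatic Control* 14.

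Simpson-Porco, J. W. (2021). Analysis and synthesis of low-gain integral controllers for nonlinear systems. *IEEE Transactions on Automatic Control* 66.

Zha, J., Zhang, Z. (2026). Robust output regulation of uncertain linear time-varying systems. arXiv:2601.17464.

Zhang, Q. (2002). Adaptive observer for multiple-input-multiple-output (MIMO) linear time-varying systems. *IEEE Transactions on Automatic Control* 47.

Zhang, Z., Serrani, A. (2006). The linear periodic output regulation problem. *Systems & Control Letters* 55.
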